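# The sharp exponential rate for the length of proximal point trajectories on Hadamard manifolds of bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the proximal point algorithm can travel before it reaches a minimizer of a proper, convex, lower semi-continuous function. On a Hadamard manifold of dimension $n\ge2$ with sectional curvature at least $-\kappa^2<0$, we prove that a trajectory starting at distance $D$ from a minimizer has length at most $CD\exp(\kappa D+C(\kappa D)^{1-1/n})$, where $C$ depends only on $n$. The known volume estimate gives the exponential rate $(n-1)\kappa$. Our rate $\kappa$ is attained on every symmetric Hadamard manifold with least curvature $-\kappa^2$, for every non-summable sequence of step sizes. On the rank one symmetric spaces of noncompact type, the worst-case length for such step sizes has exactly the order $\sinh(\kappa D)/\kappa$. The upper bounds also hold for gradient curves and for constant-step proximal splitting of two convex functions.

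**Keywords** Proximal point algorithm · Convex minimization · Self-contracted sequence · Length of trajectories · Hadamard manifold · Symmetric space

**Mathematics Subject Classification (2020)** 47J25 · 53C20 · 53C35 · 65K10 · 90C25

## 1 Introduction

The proximal point algorithm (PPA) goes back to Martinet [1] and Rockafellar [2]. Ferreira and Oliveira [3] carried it over to Hadamard manifolds, and Bačák [4] to complete CAT(0) spaces. For a proper, convex, lower semi-continuous (l.s.c.) function $f$ and step sizes $\lambda_j>0$, it reads

$$x_{j+1}=J^f_{\lambda_j}x_j:=\arg\min_y\Big[f(y)+\frac1{2\lambda_j}d^2(y,x_j)\Big].\tag{1.1}$$

In 2018, Pakkaranang, Kumam and Cho [5] combined (1.1) with three averaging steps for asymptotically quasi-nonexpansive mappings $R,S,T$:

$$\begin{cases}z_j=J^f_{\lambda_j}x_j,\\ w_j=(1-\alpha_j)z_j\oplus\alpha_jR^jz_j,\\ y_j=(1-\beta_j)w_j\oplus\beta_jS^jw_j,\\ x_{j+1}=(1-\gamma_j)y_j\oplus\gamma_jT^jy_j.\end{cases}\tag{1.2}$$

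Their analysis passes through the relation $d(x_j,x_{j+1})\to0$, and their experiments use this quantity to measure efficiency. We ask for the size of the total length $\sum_jd(x_j,x_{j+1})$ in terms of the distance $D$ from $x_0$ to a solution. For (1.1), the usual argument gives only $\sum_jd^2(x_j,x_{j+1})\le D^2$. In infinite dimension the length can be infinite, by Güler's example [6].

In 1991, Manselli and Pucci [7] bounded the length of steepest descent curves in $\mathbb R^n$ by a dimensional constant times their diameter. Daniilidis, Ley and Sabourau [8] introduced self-contracted curves, and Daniilidis et al. [9] used them to obtain the bound $C_nD$ for (1.1) in $\mathbb R^n$. In the hyperbolic plane, Giannotti and Spiro [10] bounded the length of a steepest descent curve by the perimeter of any convex set containing it.

Finite length on Riemannian manifolds was proved in 2018 by Daniilidis et al. [11]. Zolotov [12] and Lebedeva, Ohta and Zolotov [13] treated wider classes of metric spaces. The best explicit estimate that we know on general Hadamard manifolds is due to Ohta [14], and it involves the volume of a neighbourhood of the trajectory. When the curvature is at least $-\kappa^2$, it gives

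$$\sum_jd(x_j,x_{j+1})\le C_nD\,e^{(n-1)\kappa D}.\tag{1.3}$$

We show that the length is controlled by the rate at which two geodesics diverge, which can be much smaller than the rate of volume growth. Let $M$ be a Hadamard manifold of dimension $n\ge2$ with curvature at least $-\kappa^2<0$. Fix step sizes with $\sum_j\lambda_j=\infty$. Let $\Lambda_M(D)$ be the supremum of the lengths of the sequences (1.1), over all proper, convex, l.s.c. functions $f$ and all $x_0$ within distance $D$ of a minimizer. We prove the following.

1. There is $C=C(n)$ such that $\Lambda_M(D)\le CD\exp(\kappa D+C(\kappa D)^{1-1/n})$.
2. If $M$ is symmetric and $-\kappa^2$ is its least curvature, then $D^{-1}\log\Lambda_M(D)\to\kappa$ as $D\to\infty$.
3. If, in addition, $M$ has rank one, then $\pi\le\kappa\Lambda_M(D)/\sinh(\kappa D)\le C(n)$ for every $D>0$.

The upper bounds also apply to gradient curves and to alternating projections onto two closed convex sets whose distance is attained. They apply to (1.2) when the parameters are constant and $R=S=T$ is the projection onto a closed convex set containing a minimizer. General mappings in (1.2) are not covered.

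## 2 Preliminaries

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$, that is, a complete, simply connected Riemannian manifold with $\sec\le0$. In particular, $M$ is a complete CAT(0) space. Balls $B(p,r)$ are closed. We write $\log_p=\exp_p^{-1}$ and $(1-t)a\oplus tb=\exp_a(t\log_ab)$.

**Definition 2.1** A finite sequence $x_0,\dots,x_m$ is a *descent sequence with pole $p$* if there are closed convex sets $K_0\supset\dots\supset K_m\ni p$ such that $x_j\in K_j$ and

$$d(x_{j+1},y)\le d(x_j,y)\qquad\text{for all }y\in K_{j+1},\ 0\le j<m.$$

Its *length* is $\sum_{j<m}d(x_j,x_{j+1})$.

It follows that $d(x_j,y)\le d(x_i,y)$ whenever $i\le j$ and $y\in K_j$. Thus $d(x_j,p)$ is non-increasing, and the sequence is *self-contracted*:

$$d(x_j,x_k)\le d(x_i,x_k)\qquad(i\le j\le k).$$

A block $x_a,\dots,x_b$ of consecutive terms is again a descent sequence, and any point of $K_b$ is a pole for it.

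**Lemma 2.2** [15] *Let $f$ be proper, convex and l.s.c., and let $\lambda>0$. Then $J^f_\lambda$ is nonexpansive and*

$$2\lambda\big(f(J_\lambda^fx)-f(y)\big)\le d^2(x,y)-d^2(x,J_\lambda^fx)-d^2(J_\lambda^fx,y)\tag{2.1}$$

*for all $x,y\in M$. The envelope $f_\lambda(x)=\min_y[f(y)+d^2(x,y)/(2\lambda)]$ is convex and continuous. Along a gradient curve $x(t)$ of $f$, the value $f(x(t))$ is non-increasing, and $\frac{d}{dt}d^2(x(t),y)\le2(f(y)-f(x(t)))$ for almost every $t>0$.*

**Lemma 2.3** *Let $f,g$ be proper, convex and l.s.c. The following are descent sequences:*

1. *the initial segments of (1.1), with any minimizer of $f$ as pole;*
2. *the samples $x(t_0),\dots,x(t_m)$ of a gradient curve of $f$, where $0=t_0<\dots<t_m$, with any minimizer of $f$ as pole;*
3. *the initial segments of $x_{j+1}=J^g_\lambda J^f_\lambda x_j$, for fixed $\lambda>0$, with any minimizer of $g+f_\lambda$ as pole.*

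*Proof* Put $h=f$ in (1) and (2), and $h=g+f_\lambda$ in (3). Take $K_0=M$ and $K_j=\{h\le h(x_j)\}$ for $j\ge1$. Then (1) and (2) follow from Lemma 2.2.

For (3) we use the standard splitting estimate; compare Banert [16]. Write $x=x_j$, $z=J_\lambda^fx$ and $x^+=J^g_\lambda z$. For $y\in\operatorname{dom}h$, put $y'=J^f_\lambda y$. By (2.1),

$$\begin{aligned}2\lambda(f(z)-f(y'))&\le d^2(x,y')-d^2(x,z)-d^2(z,y'),\\ 2\lambda(g(x^+)-g(y))&\le d^2(z,y)-d^2(z,x^+)-d^2(x^+,y).\end{aligned}$$

Add these and use the CAT(0) quadrilateral inequality

$$d^2(x,y')+d^2(z,y)\le d^2(x,z)+d^2(z,y')+d^2(y',y)+d^2(y,x).$$

We obtain $2\lambda(h(x^+)-h(y))\le d^2(x,y)-d^2(x^+,y)$. Taking $y=x$ when $j\ge1$ shows that the sets $K_j$ decrease. Taking $y\in K_{j+1}$ gives the required inequality. □

**Lemma 2.4** [14, Theorem 3.3 and (3.8)] *The length of a finite self-contracted sequence in $M$ is at most a constant depending on $n$, times its diameter, times the volume of its $1$-neighbourhood.*

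If $\sec\ge-1$, Bishop's volume comparison therefore gives the bound $c_nDe^{(n-1)D}$ for a descent sequence with $d(x_0,p)\le D$.

For $x\ne y$, let $u_x(y)$ be the unit vector at $y$ pointing to $x$. For real $t<d(x,y)$, put

$$G_x^t(y)=\exp_y(tu_x(y)).$$

This map moves $y$ towards $x$ if $t>0$ and away from $x$ if $t<0$.

**Lemma 2.5** *Suppose that $-1\le\sec\le0$, and let $p\in M$.*

1. *If $a,b\in B(p,r)$, then*
$$|\log_pa-\log_pb|\le d(a,b)\le\frac{\sinh r}{r}\,|\log_pa-\log_pb|.$$
2. *For unit vectors $u,u'\in T_pM$ and $t\ge0$,*
$$\sinh\big(\tfrac12d(\exp_ptu,\exp_ptu')\big)\le\tfrac12|u-u'|\sinh t.$$
3. *If $t\ge0$ and $d(x,p)>t+1$, then $G_x^t$ is $1$-Lipschitz on $B(p,1)$. If $0\le t\le\frac12$ and $d(x,p)\ge2$, then $G_x^{-t}$ is $2$-Lipschitz on $B(p,1)$.*
4. *If $r\le1$, $a,b\in B(p,r)$ and $t\in[0,1]$, then*
$$\big|\log_p((1-t)a\oplus tb)-(1-t)\log_pa-t\log_pb\big|\le r^2.$$

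*Proof* Statements (1) and (2) are the Rauch and hinge comparison theorems [17].

For (3), the differential of $G_x^t$ preserves the radial unit field. It sends $Y(s)$ to $Y(s-t)$ for each normal Jacobi field $Y$ vanishing at $x$. Rauch comparison gives $0\le(\log|Y|)'(s)\le\coth s$. Since $e^{(\coth1)/2}<2$ and $B(p,1)$ is convex, (3) follows.

For (4), let $\alpha,\beta,\zeta$ be the images of $a$, $b$ and $(1-t)a\oplus tb$ under $\log_p$. By (1),

$$\begin{aligned}|\zeta-(1-t)\alpha-t\beta|^2&=(1-t)|\zeta-\alpha|^2+t|\zeta-\beta|^2-t(1-t)|\alpha-\beta|^2\\&\le t(1-t)\big(d^2(a,b)-|\alpha-\beta|^2\big)\le\sinh^2r-r^2\le r^4.\qquad\square\end{aligned}$$

**Lemma 2.6** *Let $E$ be a Euclidean space. If $h:B_E(\zeta,r)\to E$ is continuous and $|h(z)-z|\le r$ for all $z$, then $h$ takes the value $\zeta$.*

*Proof* Apply Brouwer's theorem to $z\mapsto\zeta+z-h(z)$. □

## 3 Length theorems

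### 3.1 Manifolds of bounded curvature

In a Hilbert space, a sequence that is Fejér monotone with respect to a ball has finite length [18]. The sets $K_j$ may be arbitrarily thin, so this argument does not apply directly. The next lemma replaces it when the widths of the sets have a large gap. It shows that geodesics can then be extended inside the set up to a small error, and concludes by a penalization in the manner of Ekeland [19].

Fix $p\in M$. For a closed convex set $K\ni p$, put $Z(K)=\log_p(K\cap B(p,1))$. Let $\dim_wK$ be the least dimension of a linear subspace of $T_pM$ whose closed $w$-neighbourhood contains $Z(K)$. This number is non-decreasing in $K$ and non-increasing in $w$.

**Lemma 3.1** *Suppose that $-1\le\sec\le0$. Let $w,\theta\in(0,1]$, and let*

$$\tau=\frac{w^2}{192n^5},\qquad0<\delta\le\frac{\tau\theta^2}{500}.$$

*Let $K\subset K'$ be closed convex sets containing $p$, with $\dim_wK=\dim_\delta K'=k\ge1$. Then there is $y_0\in K\cap B(p,\frac12)$ with the following property. If $x,x'\in K'$ have distance at least $2$ from $p$, and*

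(i) *$d(x',y)\le d(x,y)$ for all $y\in K$,*

(ii) *$|u_x(y)-u_{x'}(y)|\ge\theta$ for all $y\in B(p,1)$,*

*then $d(x,y_0)-d(x',y_0)\ge\tau\theta/32$.*

*Proof* Write $\log$ and $\exp$ for $\log_p$ and $\exp_p$. Choose a $k$-dimensional subspace $E$ whose $\delta$-neighbourhood contains $Z(K')$, and let $P$ be the orthogonal projection onto $E$. Put $r=w/(8n^3)$, so that $nr^2=3\tau$.

(1) We first find $z_0\in E$ such that

$$B_E(z_0,3\tau)\subset P\log\big(K\cap B(p,r)\big).\tag{3.1}$$

Since $\delta\le w/2$ and $\dim_wK=k$, the compact set $PZ(K)$ does not lie within $w/2$ of any linear hyperplane of $E$. Choose $z_1,\dots,z_k\in Z(K)$ so that the vectors $e_i=Pz_i$ have the largest possible determinant in absolute value. They form a basis of $E$. By maximality, each $e_i$ has distance at least $w/2$ from the span of the others.

The coordinate functionals of this basis therefore have norm at most $2/w$. Hence the simplex $\Sigma=\operatorname{conv}\{0,re_1,\dots,re_k\}$ contains the ball of radius $rw/(4n^2)=6\tau$ about its centroid $z_0$.

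The points $p,\exp(rz_1),\dots,\exp(rz_k)$ lie in the convex set $K\cap B(p,r)$. Define a continuous map $\sigma:\Sigma\to K\cap B(p,r)$ by successive coning. Namely, put $\sigma(0)=p$ and

$$\sigma\big((1-t)z+tre_i\big)=(1-t)\sigma(z)\oplus t\exp(rz_i)$$

for $z\in\operatorname{conv}\{0,re_1,\dots,re_{i-1}\}$ and $t\in[0,1]$. Applying Lemma 2.5(4) at each of the $k$ stages gives $|P\log\sigma(z)-z|\le kr^2\le3\tau$. Now (3.1) follows from Lemma 2.6.

Choose $y_0\in K\cap B(p,r)$ with $P\log y_0=z_0$. This point does not depend on $x,x'$.

(2) Next we show that

$$\operatorname{dist}\big(G_{x'}^{-\tau}(q),K\big)\le12\delta\qquad\text{for all }q\in K'\cap B(y_0,2\tau).\tag{3.2}$$

The auxiliary points used below all lie in $B(p,1)$. There $\log$ is $1$-Lipschitz and its inverse is $2$-Lipschitz.

Put $\zeta=P\log q$, so that $B_E(\zeta,\tau)\subset B_E(z_0,3\tau)$. The map $z\mapsto P\log G_{x'}^\tau(\exp z)$ moves each point of $B_E(\zeta,\tau)$ by at most $\tau$. By Lemma 2.6, it sends some $z$ in this ball to $\zeta$. By (3.1), there is $y'\in K\cap B(p,r)$ with $P\log y'=z$. Then $d(y',\exp z)\le2\delta$.

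The point $q'=G_{x'}^\tau(y')$ belongs to $K'$ by convexity. Lemma 2.5(3) gives $|P\log q'-P\log q|\le2\delta$. Both $\log q$ and $\log q'$ are within $\delta$ of $E$. Thus $|\log q-\log q'|\le3\delta$ and $d(q,q')\le6\delta$. Applying the $2$-Lipschitz map $G_{x'}^{-\tau}$ proves (3.2).

(3) Put $F(y)=d(x,y)-d(x',y)$ and $\eta=\theta/32$, and suppose that $F(y_0)<\eta\tau$. By (i), $F\ge0$ on $K$. So $F+\eta\,d(\cdot,y_0)$ attains its minimum over $K$ at a point $y$, and $d(y,y_0)<\tau$.

We move from $y$ towards $x$ and then away from $x'$. Set

$$q=G_x^\tau(y)\in K'\cap B(y_0,2\tau),\qquad u=u_x(q),\qquad u'=u_{x'}(q).$$

By (ii), $\vartheta:=|u-u'|\ge\theta$. We have $y=\exp_q(-\tau u)$. Put $y^*=\exp_q(-\tau u')$ and $b=\exp_q(\tau u')$. Lemma 2.5(2) gives $d(y,y^*)\le2\tau\vartheta$ and

$$\sinh\big(\tfrac12d(y,b)\big)\le\sqrt{1-\vartheta^2/4}\,\sinh\tau\le(1-\vartheta^2/8)\sinh\tau.$$

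By the mean value theorem,

$$d(y,b)\le2\tau-\tfrac14\vartheta^2\tanh\tau\le2\tau-\tau\vartheta^2/8.$$

Since $d(x',b)=d(x',q)-\tau$ and $d(x,y)=d(x,q)+\tau$, we get $F(y)\ge F(q)+\tau\vartheta^2/8$. Since $d(x',y^*)=d(x',q)+\tau$, we also have $F(y^*)\le F(q)$.

By (3.2), there is $y'\in K$ with $d(y',y^*)\le12\delta$. As $F$ is $2$-Lipschitz,

$$\begin{aligned}F(y')+\eta d(y',y_0)-F(y)-\eta d(y,y_0)&\le-\frac{\tau\vartheta^2}8+24\delta+\eta(2\tau\vartheta+12\delta)\\&\le-\frac{\tau\theta^2}{16}+25\delta<0.\end{aligned}$$

This contradicts the choice of $y$. □

We state the main theorem in terms of the divergence of geodesics, which may be slower than the curvature bound suggests.

**Theorem 3.2** *Suppose that $-\kappa^2\le\sec\le0$, where $\kappa>0$. Let $A\ge1$ and $\chi\in[0,\kappa]$ satisfy*

$$d(\exp_ytu,\exp_ytu')\le A\kappa^{-1}e^{\chi t}|u-u'|\tag{3.3}$$

*for all $y\in M$, $t\ge0$ and unit vectors $u,u'\in T_yM$. The choice $A=1$, $\chi=\kappa$ is always admissible. Then every descent sequence with pole $p$ and $d(x_0,p)\le D$ has length at most*

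$$CD\exp\big(\chi D+C(\kappa D)^{1-1/n}\big),$$

*where $C$ depends only on $n$ and $A$.*

*Proof* Rescale so that $\kappa=1$. Lemma 2.5(2) gives (3.3) with $A=\chi=1$.

Call a descent sequence a *$D$-shell sequence* if it has a pole $p$ with $D-1\le d(x_j,p)\le D$ for all $j$. We shall find $C_1=C_1(n,A)\ge1$ such that, for every $D\ge1$, each $D$-shell sequence has length at most

$$e^{\Phi(D)},\qquad\text{where }\Phi(D)=\chi D+C_1D^{1-1/n}.\tag{3.4}$$

Write $s=D^{1/n}$. Choose $D_0=D_0(n,A)$ so large that $D\ge D_0$ implies

$$s\ge56,\qquad s/2-2\ge\log(96000\,n^5A^2),\qquad2D\le e^{\sqrt{D/2}}.\tag{3.5}$$

For $1\le D\le D_0$, Lemma 2.4 gives (3.4) if $C_1$ is large enough. Let $D>D_0$, and assume inductively that (3.4) holds for all radii in $[1,D-1]$. Consider a $D$-shell sequence with pole $p$.

(1) We divide the sequence into at most $n^2$ phases. Put $w_i=\exp(-s^i)$ for $0\le i\le n$. Each $Z(K_j)$ contains a unit vector, so

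$$1\le\dim_{w_0}K_j\le\dots\le\dim_{w_n}K_j\le n.$$

Each of these $n+1$ integers is non-increasing in $j$, and their sum has at most $n^2$ possible values. Hence the indices split into at most $n^2$ intervals, called phases, on which all the integers are constant.

Fix a phase $[a,b]$. Two consecutive integers in the display are equal. Thus, for some $i\le n-1$,

$$\dim_{w_i}K_b=\dim_{w_{i+1}}K_a.$$

Set

$$w=w_i,\qquad\delta=w_{i+1},\qquad t=s^{i+1}/4,\qquad\theta=A^{-1}e^{-\chi t}.$$

Then $14\le t\le D/4$. With $\tau$ as in Lemma 3.1, condition (3.5) gives

$$\frac{\tau\theta^2}{500}\ge\frac{\exp(-2s^i-s^{i+1}/2)}{96000\,n^5A^2}\ge\delta.$$

So Lemma 3.1 applies with $K=K_b$ and $K'=K_a$. Let $y_0$ be the point it provides.

(2) We divide the phase into blocks. Put $p_j=G_{x_j}^t(p)$, which lies in $K_j$. Start with $j_0=a$. Let $j_{l+1}$ be the first $j\in(j_l,b]$ with $d(p_j,p_{j_l})>3$, as long as one exists. The indices $j_l$ are the first indices of the blocks.

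Let $x=x_{j_l}$, $x'=x_{j_{l+1}}$ and $y\in B(p,1)$. By Lemma 2.5(3),

$$d\big(G_x^t(y),G_{x'}^t(y)\big)>3-2=1.$$

Hence (3.3) gives $|u_x(y)-u_{x'}(y)|\ge\theta$, which is condition (ii) of Lemma 3.1. Condition (i) follows from the descent property. Therefore

$$d(x_{j_l},y_0)-d(x_{j_{l+1}},y_0)\ge\tau\theta/32.$$

All the distances $d(x_j,y_0)$ lie in $[D-\frac32,D+\frac12]$. Summing over $l$ shows that there are at most $1+64/(\tau\theta)\le65/(\tau\theta)$ blocks.

(3) We give each block a nearer pole. If $e$ is its last index, then $p_e\in K_e$ is a pole for the block. For $j$ in the block, $d(p_j,p_e)\le6$, and so

$$D-t-1\le d(x_j,p_e)\le D-t+6.$$

These distances are non-increasing in $j$. Thus the block splits into at most seven consecutive shell sequences, with radii in $[D-t,D-t+6]\subset[1,D-1]$. Altogether, the phase consists of at most

$$\frac{7\cdot65}{\tau\theta}\le10^5n^5A\,e^{\chi t+2s^i}$$

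such sequences.

By induction, each has length at most $e^{\Phi(D-t+6)}$. Each is followed by at most one connecting step. That step has length at most $2D$, which is at most $e^{\Phi(D-t+6)}$ by (3.5).

Since $\Phi$ is concave and $t-6\ge t/2$,

$$\Phi(D)-\Phi(D-t+6)\ge(t-6)\Big(\chi+\frac{C_1}{2s}\Big)\ge\chi t-6+\frac{C_1s^i}{16}.$$

The phase, including the step that leaves it, therefore contributes at most

$$2\cdot10^5e^6n^5A\,\exp\big((2-C_1/16)s^i\big)\,e^{\Phi(D)}.$$

Because $s^i\ge1$, this is at most $n^{-2}e^{\Phi(D)}$ once $C_1$ is large in terms of $n$ and $A$. Summing over the phases proves (3.4).

(4) Finally, consider any descent sequence with $d(x_0,p)\le D$. If $D\le1$, use Lemma 2.4. Otherwise, split it into at most $\lceil D\rceil$ consecutive shell sequences with integer radii. Including the connecting steps, its length is at most $\lceil D\rceil\big(e^{\Phi(D+1)}+2D\big)$. This gives the stated bound. □

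**Corollary 3.3** *Suppose that $-\kappa^2\le\sec\le0$, where $\kappa>0$. Each of the three processes in Lemma 2.3, started within distance $D$ of a minimizer specified there, has total length at most*

$$C(n)\,D\exp\big(\kappa D+C(n)(\kappa D)^{1-1/n}\big).$$

*The same holds for (1.2) with constant parameters $\lambda>0$ and $\alpha,\beta,\gamma\in(0,1)$, provided that $R=S=T$ is the projection $P_Q$ onto a closed convex set $Q$, and $f$ has a minimizer $p\in Q$ with $d(x_0,p)\le D$.*

*Proof* The first assertion follows from Lemma 2.3 and Theorem 3.2. For the second, put $\mu=1-(1-\alpha)(1-\beta)(1-\gamma)$. Then (1.2) becomes

$$x_{j+1}=(1-\mu)z_j\oplus\mu P_Qz_j=J_\lambda^gJ_\lambda^fx_j,\qquad g=\frac{\mu\operatorname{dist}^2(\cdot,Q)}{2\lambda(1-\mu)},$$

and $p$ minimizes $g+f_\lambda$. □

### 3.2 Symmetric spaces

We begin with a lower bound. It uses successive projections onto slowly turning rays, a device familiar from Hundal's example [20].

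**Theorem 3.4** *Suppose that $M$ contains a complete, totally geodesic plane of constant curvature $-\kappa^2<0$, and that $\sum_j\lambda_j=\infty$. Then*

$$\Lambda_M(D)\ge\pi\sinh(\kappa D)/\kappa\qquad(D>0).$$

*This remains true if only Lipschitz convex functions with a unique minimizer are allowed.*

*Proof* (1) Let $S_1\supset\dots\supset S_l$ be nonempty closed convex sets, let $a_0\in M$, and put $a_i=P_{S_i}a_{i-1}$. Given $\varepsilon>0$, we find constants $c_i>0$ such that the PPA for

$$f_l=\sum_{i=1}^lc_i\operatorname{dist}(\cdot,S_i),$$

started at $a_0$, satisfies $d(x_{N_i},a_i)<\varepsilon$ for some $0=N_0<N_1<\dots<N_l$.

We need a stability estimate. If $g$ is convex and $c$-Lipschitz, then

$$d(J_\lambda^{f+g}x,J_\lambda^fx)\le c\lambda.\tag{3.6}$$

To see this, apply (2.1) to $f$ and to $f+g$, each time with the other resolvent point as $y$, and add.

We argue by induction, starting from $f_0=0$ and $S_0=M$. Suppose that $f_i$ has been chosen, and put $f_{i+1}=f_i+c\operatorname{dist}(\cdot,S_{i+1})$. By (3.6) and nonexpansiveness, the first $N_i$ iterates change by at most $c\sum_{j<N_i}\lambda_j$. For small $c>0$, the strict inequalities already obtained are preserved.

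Now start a second sequence for $f_{i+1}$ from $a_i$ at time $N_i$. The function $f_i$ is nonnegative and vanishes on $S_i\supset[a_i,a_{i+1}]$. Hence this sequence moves along $[a_i,a_{i+1}]$ by $c\lambda_j$ at step $j$, stopping at $a_{i+1}$. It is there at some finite time $N_{i+1}>N_i$. Nonexpansiveness gives $d(x_{N_{i+1}},a_{i+1})<\varepsilon$.

(2) Take polar coordinates about a point $p$ of the plane. Let $a_0$ have radius $D$ and angle $0$. For $m\ge3$ and $1\le i\le m$, let $S_i$ be the closed sector with angles in $[i\pi/m,\pi]$, and put $S_{m+1}=\{p\}$. These sets are convex in $M$, and $p$ is the unique minimizer of $f_{m+1}$.

Write $r_i=d(a_i,p)$. The formulas for a hyperbolic right triangle give, for $0\le i<m$,

$$\tanh(\kappa r_i)=\tanh(\kappa D)\cos^i\frac\pi m,\qquad\sinh\big(\kappa d(a_i,a_{i+1})\big)=\sinh(\kappa r_i)\sin\frac\pi m.$$

As $m\to\infty$, the radii $r_i$ tend uniformly to $D$. Thus $\sum_{i<m}d(a_i,a_{i+1})\to\pi\sinh(\kappa D)/\kappa$. Taking $\varepsilon=m^{-2}$ in (1) finishes the proof. □

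**Theorem 3.5** *Let $M$ be a symmetric Hadamard manifold with least sectional curvature $-\kappa^2<0$, and suppose that $\sum_j\lambda_j=\infty$. Then*

$$\frac{\pi\sinh(\kappa D)}\kappa\le\Lambda_M(D)\le C(n)\,D\exp\big(\kappa D+C(n)(\kappa D)^{1-1/n}\big).$$

*In particular, $\lim_{D\to\infty}D^{-1}\log\Lambda_M(D)=\kappa$.*

*Proof* The upper bound is Corollary 3.3. Let the orthonormal vectors $X,Y$ span a plane of least curvature, and let $\mathcal R$ be the curvature tensor. By minimality, $Y$ is an eigenvector of the symmetric operator $\mathcal R(\cdot,X)X$, and likewise with $X,Y$ interchanged:

$$\mathcal R(Y,X)X=-\kappa^2Y,\qquad\mathcal R(X,Y)Y=-\kappa^2X.$$

Their span is therefore a Lie triple system. Its exponential image is a complete, totally geodesic plane of constant curvature $-\kappa^2$ [21, Chapter IV, Theorem 7.2]. Apply Theorem 3.4. □

In rank one, a different argument removes the subexponential factor. As in [12], we extract a forbidden finite configuration from a long self-contracted sequence. Here it is a family of almost orthogonal chords, where orthogonality is measured by a four-point expression like the quasilinearization of Berg and Nikolaev [22]. The function $\rho$ in the next lemma need not satisfy the triangle inequality.

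**Lemma 3.6** *Let $\rho$ be a symmetric function on $\{0,\dots,m\}^2$ that vanishes on the diagonal and is positive elsewhere. Suppose that $\rho(j,k)\le\rho(i,k)$ for $i\le j\le k$, and that the matrix $(\rho^2(i,j))$ has rank at most $N$, where $N\ge1$. Then*

$$\sum_{j<m}\rho(j,j+1)\le(64N)^{N+1}\max_{i,j}\rho(i,j).$$

*Proof* For an interval of indices $I=[s,t]$, put

$$L(I)=\sum_{s\le j<t}\rho(j,j+1),\qquad\Delta(I)=\max_{i,j\in I}\rho(i,j).$$

Call $I$ *$\mu$-critical* if $s<t$, $L(I)\ge\mu\Delta(I)$, and $L([s',t])<\mu\Delta([s',t])$ for $s<s'<t$. Working from its right end, we can divide any interval $I$ into $\mu$-critical intervals and an initial remainder $I'$ with $L(I')\le\mu\Delta(I)$. Adjacent intervals share an endpoint.

Set $\Gamma=64N$ and $\mu_l=\Gamma^{N+2-l}$ for $1\le l\le N+1$. If the assertion fails, there is a $\mu_1$-critical interval $I_1$.

(1) We construct $\mu_l$-critical intervals $I_l$ and indices $a_l<b_l$ in $I_l$, with $I_{l+1}\subset I_l\cap[0,a_l]$. Write

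$$\rho_l=\rho(a_l,b_l),\qquad\psi_l(i)=\frac{\rho^2(i,a_l)+\rho^2(i,b_l)}{\rho_l},\qquad V_l([s,t])=\psi_l(s)-\psi_l(t).$$

The function $\psi_l$ is non-increasing on $[0,a_l]$. The construction will ensure that

$$L(I_l)<2\mu_l\rho_l,\qquad\sum_{k<l}V_k(I_l)\le\frac{32L(I_l)}{\Gamma\mu_l}.\tag{3.7}$$

Suppose that $I_l=[s,t]$ satisfies the second inequality, as $I_1$ does. Abbreviate $L=L(I_l)$ and $\Delta=\Delta(I_l)$, so that $\Delta\le L/\mu_l\le L/8$. Let $v$ be the largest index with $L([v,t])\ge L/2$. Then $L([v,t])\le5L/8$. Hence $s<v<t$ and $L([s,v])\ge3L/8$.

By criticality, there are $a_l<b_l$ in $[v,t]$ with $\mu_l\rho_l>L/2$. This is the first inequality in (3.7), and it implies $\rho_l>\Delta/2$. Consequently,

$$V_l([s,v])\le\frac{2\Delta^2}{\rho_l}\le\frac{4L}{\mu_l},\qquad\sum_{k\le l}V_k([s,v])\le\frac{8L}{\mu_l}.$$

If $l\le N$, divide $[s,v]$ into $\mu_{l+1}$-critical intervals and a remainder. The remainder has length at most $\mu_{l+1}\Delta\le L/8$, so the critical intervals have total length at least $L/4$. One of them, which we call $I_{l+1}$, therefore satisfies

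$$\sum_{k\le l}V_k(I_{l+1})\le\frac{32L(I_{l+1})}{\mu_l}=\frac{32L(I_{l+1})}{\Gamma\mu_{l+1}}.$$

This completes the construction.

(2) Consider the symmetric matrix of order $N+1$ with entries

$$g_{kl}=\frac{\rho^2(a_k,b_l)+\rho^2(b_k,a_l)-\rho^2(a_k,a_l)-\rho^2(b_k,b_l)}{\rho_k\rho_l}.$$

It is obtained from $(\rho^2(i,j))$ by taking linear combinations of rows and of columns, so its rank is at most $N$. Its diagonal entries equal $2$.

If $k<l$, then $a_l<b_l\le a_k<b_k$. The numerator of $g_{kl}$ is the difference of the two nonnegative numbers

$$\rho^2(a_l,b_k)-\rho^2(b_l,b_k)\qquad\text{and}\qquad\rho^2(a_l,a_k)-\rho^2(b_l,a_k).$$

Their sum is at most $\rho_kV_k(I_l)$. By (3.7),

$$|g_{kl}|\le V_k(I_l)/\rho_l\le64/\Gamma=1/N.$$

The matrix is strictly diagonally dominant and thus has rank $N+1$, a contradiction. □

**Theorem 3.7** *Let $M$ be a rank one symmetric space of noncompact type, with least curvature $-\kappa^2$. Put $N=(n+1)(n+2)/2$. Every finite self-contracted sequence in $M$ of diameter at most $2D$ satisfies*

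$$\sum_j\sinh\big(\tfrac\kappa2d(x_j,x_{j+1})\big)\le(64N)^{N+1}\sinh(\kappa D).$$

*Consequently, if $\sum_j\lambda_j=\infty$, then for every $D>0$,*

$$\pi\,\frac{\sinh(\kappa D)}\kappa\le\Lambda_M(D)\le2(64N)^{N+1}\,\frac{\sinh(\kappa D)}\kappa.$$

*The upper bound holds for all the processes in Corollary 3.3.*

*Proof* A self-contracted sequence is constant between any two equal terms. After deleting repetitions, we may therefore assume that its terms are distinct. Put $\rho(i,j)=\sinh(\frac\kappa2d(x_i,x_j))$. To apply Lemma 3.6, it remains to check the rank.

In real hyperbolic space, normalize $\kappa=1$. Then $\rho^2=(\cosh d-1)/2$, and $\cosh d$ is bilinear in the hyperboloid model. The rank is at most $n+2\le N$.

In the complex, quaternionic and octonionic cases, normalize $\kappa=2$. In the unit ball model [23, §19],

$$\cosh^2d(x,y)=\frac{H(x,y)}{(1-|x|^2)(1-|y|^2)},$$

where $H$ is a real polynomial of degree at most two in each of $x,y\in\mathbb R^n$. In the first two cases, $H(x,y)=|1-\langle x,y\rangle|^2$. Thus $\rho^2=\cosh^2d-1$ has the same form. Its rank is at most $N$, the dimension of the space of polynomials of degree at most two on $\mathbb R^n$.

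This proves the first inequality. A descent sequence with $d(x_0,p)\le D$ is self-contracted and lies in $B(p,D)$. The remaining assertions follow from $t\le\sinh t$ and Theorem 3.5. □

*Remark 3.8* For $n\ge3$, Corollary 3.3 lowers the exponential rate in (1.3) from $(n-1)\kappa$ to its optimal value $\kappa$. Ohta's estimate applies to all self-contracted curves, whereas Theorem 3.2 also uses the convex sets $K_j$. Theorem 3.7 needs only self-contractedness. It extends the order of growth given by the planar estimate of [10] to all rank one spaces of noncompact type. We do not know whether the subexponential factor can be removed in higher rank or in general variable curvature.

## 4 Examples

We compare the exact rate in Theorem 3.5 with the volume entropy. The latter is the rate obtained from Lemma 2.4 by enclosing the neighbourhood of the trajectory in a ball.

*Example 4.1* Let $\mathcal P_m$, $m\ge2$, be the space of real positive definite $m\times m$ matrices, with the metric

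$$\langle U,V\rangle_P=\operatorname{tr}(P^{-1}UP^{-1}V).$$

Consider the geodesic from the identity in the unit direction $\operatorname{diag}(a_1,\dots,a_m)$. The exponential growth rates of its Jacobi fields are zero and $|a_i-a_j|/2$ for $i<j$. Maximizing a single rate gives $\kappa=1/\sqrt2$. Maximizing their sum gives the volume entropy $\sqrt{m(m^2-1)/12}$.

For every fixed $m\ge2$ and all non-summable step sizes, Theorem 3.5 yields

$$\Lambda_{\mathcal P_m}(D)=\exp\big(D/\sqrt2+o(D)\big)\qquad(D\to\infty).$$

The exponential rate is thus the same for matrices of all sizes, although the $o(D)$ term may depend on $m$.

*Example 4.2* Give real hyperbolic space curvature $-1$, and give the other rank one spaces curvatures in $[-4,-1]$. By Theorem 3.7, the worst-case length has order $\sinh D$ in the real case and $\sinh 2D$ in the other cases. Table 1 collects the rates.

**Table 1** Volume entropy and exact exponential rate of the worst-case length

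| Space | Volume entropy | $\lim D^{-1}\log\Lambda_M(D)$ |
|---|---|---|
| $\mathbb RH^m$, $m\ge2$ | $m-1$ | $1$ |
| $\mathbb CH^m$, $m\ge2$ | $2m$ | $2$ |
| $\mathbb HH^m$, $m\ge2$ | $4m+2$ | $2$ |
| $\mathbb OH^2$ | $22$ | $2$ |
| $\mathcal P_3$ | $\sqrt2$ | $1/\sqrt2$ |
| $\mathcal P_{10}$ | $\approx9.08$ | $1/\sqrt2$ |
| $\mathcal P_{100}$ | $\approx288.66$ | $1/\sqrt2$ |
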